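# Saturation and the Nonexistence of Limiting Distributions in On-line Neural Network Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line gradient descent with a fixed learning constant for feedforward networks of logistic nodes, when the labels carry Gaussian noise. The analysis is exact: it uses no linearization, diffusion approximation or weight decay. With two or more hidden layers, the weights have no stationary distribution and no limiting distribution, however small the learning constant. With one hidden layer of any width and Gaussian inputs, all hidden nodes except copies of a single one are saturated almost all of the time. In both cases the network loses its target. For almost every target network of the same architecture, only $n^{o(1)}$ of the first $n$ iterates have excess error below a positive level that does not depend on the learning constant. This holds even if training starts at the optimum.

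## 1 INTRODUCTION

A network trained on noisy data with a fixed learning constant $\mu$ never comes to rest. Its weight vectors form a Markov process, which is usually supposed to settle into a steady state around a minimum of the error. Much of the theory of stochastic gradient descent computes properties of that state (Leen, Moody, 1993; Yaida, 2019). Two lines of work ask whether it exists.

Mukherjee and Fine (1995, 1996) established a limiting distribution for one sigmoidal node with one weight. For multilayer networks they assumed that the iterates stay near the optimum with high probability, uniformly in time. They then linearized the updating equation and showed that the linearized process has a limiting distribution, with covariance of order $\mu$. Whether the true process behaves in the same way was left open.

Later work treats the true process under conditions that force it back from infinity: strong convexity (Dieuleveut, Durmus, Bach, 2020), dissipativity (Yu et al., 2021), or coercivity with nondegenerate noise (Azizian et al., 2024). The squared error of a sigmoidal network meets none of these, since it stays bounded when a node saturates.

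Some results point the other way. Gradient flow can diverge when the infimum of the error is not attained (Gallon, Jentzen, Lindner, 2022; Kranz et al., 2025), and Li and Hu (2026) exclude an invariant law for certain subgradient recursions with Gaussian noise. Noise can attract the weights to nearby degenerate networks (Sato, Tsutsui, Fujiwara, 2020; Chen et al., 2023). Nodes are seen to become inactive in prolonged training (Dohare et al., 2024), and frozen or duplicated nodes define invariant sets (Joudaki et al., 2026). These results do not decide the fate of a process started at a nondegenerate global minimum.

This paper shows that the true process does not share the asymptotics of its linearization. Deep networks have no limiting distribution (Theorem 1). A single hidden layer keeps at most one distinct unsaturated node (Theorem 2). In either case the error is almost never small (Theorem 3).

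The mechanism resembles the trap model of Bouchaud (1992). A node whose bias is driven to $D$, with small input weights, stays saturated for a time $e^{cD}$. We show that training data which do this have probability $e^{-o(D)}$, so the saturated periods dominate. To find such data we treat the training pairs as controls, a standard device for Markov processes (Meyn, Tweedie, 1993, Ch. 7).

## 2 THE GENERAL CASE WITHOUT LINEARIZATION

Let $\phi(u)=1/(1+e^{-u})$. The network has $L$ hidden layers of widths $H_1,\dots,H_L$ and a scalar linear output:
$$h^0=x\in\mathbb R^d,\qquad u^l=V^lh^{l-1}+b^l,\qquad h^l=\phi(u^l)\ \ (1\le l\le L),\qquad \eta(w,x)=u^{L+1}.$$
The state $w\in\mathbb R^m$ lists all weights and biases. Write $\theta^l_j=(v^l_j,b^l_j)$ for the incoming weights and bias of node $j$ in layer $l$, and $\delta^l_j=\partial\eta/\partial u^l_j$. The output weights and output bias form $\alpha=(a,c)$, so that $\eta=\alpha\cdot F$ with $F=(h^L,1)$.

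The training pairs are i.i.d. copies of $(X,Y)$, where $Y=f(X)+Z$, and
$$W_{n+1}=W_n+\mu[Y_{n+1}-\eta(W_n,X_{n+1})]\,\nabla_w\eta(W_n,X_{n+1}).\tag{1}$$
We assume the following throughout.

- **(A1)** $f$ is bounded. The noise $Z$ is independent of $X$, has zero mean and finite variance, and has a density at least $c_0e^{-c_1z^2}$ for some $c_0,c_1>0$. Gaussian noise of any positive variance qualifies.
- **(A2)** If $L\ge2$, then $X$ has a density that is continuous and positive on an open ball $U$ about $0$, and $\mathbb Ee^{\lambda\|X\|}<\infty$ for some $\lambda>0$. If $L=1$, then $H_1\ge2$, $X$ is a nondegenerate Gaussian vector, and $U=\mathbb R^d$.
- **(A3)** $0<\mu<2/(H_L+1)$.

A *step* $(x,\rho)\in U\times\mathbb R$ is the map $w\mapsto w+\rho\nabla_w\eta(w,x)$, that is,
$$\theta^l_j\mapsto\theta^l_j+\rho\,\delta^l_j\,(h^{l-1},1).\tag{2}$$
It is produced by the input $x$ and the *label* $\rho/\mu+\eta(w,x)$.

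A state is *regular* if $\mathbb E[\nabla_w\eta\,\nabla_w\eta^T]$ is positive definite. This is the hypothesis that Mukherjee and Fine place on the optimum. By analyticity, it says that the gradients $\nabla_w\eta(w,x)$, $x\in U$, span $\mathbb R^m$. The regular states form an open set.

When $L=1$ we also need *extended networks*. In these, some hidden nodes are replaced by fixed hard limiters $\chi(x)=\mathbf 1\{v\cdot x+b>0\}$, $(v,b)\ne0$, whose output weights are still trained. We then delete the boundaries of the limiters from $U$. By (2), limiters do not alter the effect of a step on the other weights, so Section 3 applies to those weights unchanged.

## 3 STATES THAT THE TRAINING DATA CAN REACH

Call a state *irreducible* if all entries of all the $V^l$ are nonzero and $\theta^l_j\ne\pm\theta^l_k$ for $j\neq k$. For one hidden layer the next lemma is due to Fukumizu (1996). The use of poles also follows Fefferman (1994).

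**Lemma 1** *An irreducible state is regular. If layers $1,\dots,l$ meet the conditions for irreducibility, with $l\le L$, then the functions $1,h^l_1,\dots,h^l_{H_l}$ are linearly independent.*

*Proof:* We use the theorem of Ax (1971): if $z_1,\dots,z_r$ are holomorphic on a disc and linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(z_1,\dots,z_r,e^{z_1},\dots,e^{z_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

For almost every $e\in\mathbb R^d$, the network restricted to the line $x=te$ is still irreducible. Define fields of meromorphic functions near $t=0$ by
$$K_{-1}=\mathbb C,\qquad K_0=\mathbb C(t),\qquad K_l=K_{l-1}(e^{u^l_1},\dots,e^{u^l_{H_l}}).$$
Thus $u^l_k\in K_{l-1}$. We prove by induction on $l$ that
$$1,\ \phi(u^l_k),\ \phi'(u^l_k)\quad(k\le H_l)\quad\text{are linearly independent over }K_{l-1}.\tag{3}$$

Assume (3) for the layers below $l$. For each $i\le l$, the functions $1,h^{i-1}_j$ are then independent over $K_{i-2}$; for $i=1$ these are $1,t$. Hence the $u^i_k$ are nonconstant, and no two are equal or opposite. Also, a nonconstant linear combination of them lies outside $K_{i-2}$, which contains the $u$'s of all earlier layers.

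From each layer $i\le l$ choose a maximal set of $u$'s that is independent over $\mathbb Q$ modulo constants. By the last remark, their union $z_1,\dots,z_r$ is independent in the same sense. The field $K_l$ contains the $z_i$ and is algebraic over $\mathbb C(t,e^{z_1},\dots,e^{z_r})$. By Ax's theorem, $t,e^{z_1},\dots,e^{z_r}$ are algebraically independent. So the exponentials chosen from layer $l$ are algebraically independent over $K_{l-1}$.

Let $z$ be the vector chosen from layer $l$, divided by an integer so that $u^l_k=n_k\cdot z+\beta_k$ with integer vectors $n_k\ne0$ and real $\beta_k$. A relation violating (3) is then an identity of rational functions in the indeterminates $e^{z_i}$. Evaluate its coefficients at a point where they are finite and not all zero. Substitute $z=s\zeta$, where the real vector $\zeta$ has rationally independent coordinates. We get a nontrivial relation with constant coefficients among
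$$1,\quad\phi(\omega_ks+\beta_k),\quad\phi'(\omega_ks+\beta_k),$$
where $\omega_k\ne0$ and $(\omega_j,\beta_j)\neq\pm(\omega_k,\beta_k)$. Among the nodes that occur in it, take $k$ with $|\omega_k|$ largest. The pole $s=(i\pi-\beta_k)/\omega_k$ belongs to no other such node. It is simple for $\phi$ and double for $\phi'$, so it cannot cancel. This proves (3), and with it the second assertion.

Now let a dot denote the derivative in a fixed direction of weight space. Then $\dot u^l_j\in K_{l-1}$ and
$$\dot u^{l+1}_k=\dot b^{l+1}_k+\sum_j\dot V^{l+1}_{kj}\phi(u^l_j)+\sum_jV^{l+1}_{kj}\dot u^l_j\,\phi'(u^l_j).$$
By (3), $\dot u^{l+1}=0$ forces $\dot b^{l+1}=0$, $\dot V^{l+1}=0$ and $\dot u^l=0$. If $\dot\eta\equiv0$, we descend to $\dot u^1(te)=0$ for almost every $e$, so the direction is zero. ∎

Fix $x^\circ\in U$ with positive coordinates. The next lemma handles arbitrary initial states by merging duplicated nodes.

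**Lemma 2** *From any state, finitely many steps lead to a state with the following property. The nodes of each hidden layer fall into classes, and merging each class gives an irreducible state $\hat w$ of a network $\hat\eta$ with $L$ hidden layers. Under all later steps the two networks compute the same function, and*
$$\hat w\mapsto\hat w+\rho\Lambda\nabla\hat\eta(\hat w,x).\tag{4}$$
*Here $\Lambda$ is diagonal, with entry $|J|/|I|$ for the weight from class $J$ to class $I$ and $1/|I|$ for the bias of $I$. If $L=1$ and initially $\theta^1_j\neq\theta^1_k$ for some $j,k$, there are at least two classes.*

*Proof:* Call a state positive if all entries of all the $V^l$ are positive. If $V^{l+1},\dots,V^{L+1}$ are positive, then so is $\delta^l$. A step $(x^\circ,\rho)$ with $\rho$ large then makes $V^l$ positive and keeps the later layers positive. Hence $L+1$ steps reach a positive state.

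In a positive state, put two nodes of a layer in the same class if their functions $u(\cdot)$ coincide. Inputs and the output are classes of size one. For $k\in I$ set
$$\hat V_{IJ}=\sum_{j\in J}V_{kj},\qquad \hat b_I=b_k.$$
By induction on the layer, Lemma 1 shows that two nodes are in the same class exactly when these numbers agree for them. Since the $\hat V_{IJ}$ are positive, $\hat w$ is irreducible.

Among the reachable positive states choose one with the most classes. Let $S$ be the linear space of states in which, for this partition, $\hat V_{IJ}$ and $\hat b_I$ do not depend on $k\in I$. Any sequence of further steps with small enough $\rho$'s preserves positivity and keeps distinct functions distinct. By maximality it preserves the partition, so it ends in $S$. The end state is analytic in the $\rho$'s, so every sequence of steps ends in $S$.

On $S$ we have $\eta=\hat\eta$ and $\hat\delta_I=\sum_{k\in I}\delta_k$. A step changes $b_k$ by $\rho\delta_k$ and stays in $S$, so $\delta_k=\hat\delta_I/|I|$. Now (2) gives (4).

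For the last assertion, $\theta^1_j-\theta^1_k$ after two steps at $x^\circ$ is analytic in $(\rho_1,\rho_2)$ and nonzero at the origin. It cannot vanish on the whole open set of $(\rho_1,\rho_2)$ that give positive states. ∎

When $L=1$, we have $\delta^1_j=a_j\phi'(u^1_j)$, so the nodes of a class also share their output weight.

**Lemma 3** *Let steps act by $w\mapsto w+\rho\Lambda\nabla\eta(w,x)$, with $\Lambda$ positive and diagonal. Let $O$ be a nonempty open set of hidden-layer weights. There is a state $w^*$, with hidden weights in $O$ and $\alpha=0$, that can be reached exactly from every regular state. For a compact set of regular states, one number of steps and one compact set of pairs $(x,\rho)\in U\times\mathbb R$ suffice.*

*Proof:* Define the orbit of a state as the set reached from it by successively following the vector fields $\pm\Lambda\nabla\eta(\cdot,x)$, $x\in U$. Orbits partition $\mathbb R^m$. By the inverse function theorem, a regular state is interior to its orbit. Flows are local homeomorphisms, so that orbit is open.

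We claim that all regular states lie in one orbit. The reducible states form finitely many hyperplanes $\{V^l_{kj}=0\}$ and subspaces of codimension at least two. On such a hyperplane, the normal component of $\Lambda\nabla\eta(\cdot,x^\circ)$ is a positive multiple of $\delta^l_kh^{l-1}_j$. This is analytic, and it is positive when the other weights are positive, so it vanishes only on a null subset of the hyperplane.

Fix an irreducible $w$. For almost every $w'$, the segment $[w,w']$ misses these null subsets, the intersections of the hyperplanes, and the other subspaces. Each point of the segment then lies on a flow line that contains irreducible states, so its orbit is open by Lemma 1. By connectedness, $w'$ is in the orbit of $w$. That orbit has full measure, so it is the only open one. This proves the claim.

Choose hidden weights in $O$ that meet the conditions for irreducibility, and put $\alpha=-\rho_0\Lambda_\alpha F(x^\circ)$, where $\Lambda_\alpha$ is the output block of $\Lambda$ and $\rho_0>0$. The resulting state $w^\dagger$ is irreducible. The step $(x^\circ,\rho_0)$ makes $\alpha=0$ and moves the hidden weights by $O(\rho_0^2)$. For small $\rho_0$, this defines $w^*$.

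Choose $m$ inputs whose gradients at $w^\dagger$ are independent. By the implicit function theorem, $m$ steps with these inputs and $|\rho|\le1$ carry any state in some neighborhood of $w^\dagger$ exactly to $w^\dagger$. Steps are Euler approximations of the flows. So each regular state, together with a neighborhood of it, is carried into that neighborhood by some finite sequence of steps. Take a finite subcover and pad the sequences with steps having $\rho=0$. ∎

## 4 SATURATING A NODE

Single out any logistic node of the first layer, and write $(v,b)$ for its weights. A *plan* is a family of step sequences indexed by large $A$. Their length $N$ is fixed, their inputs lie in a fixed compact subset of $U$, and $|\rho|=O(A)$. The *cost* of a plan is
$$\limsup_{A\to\infty}A^{-2}\times(\text{sum of the squared labels}).$$

We say that *saturation is cheap* from a state if there is a $C_0$ such that, for every $M$, some plan of cost at most $C_0$ ends with
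$$\|v\|\le1,\qquad b\ge MA^2.\tag{5}$$
The essential point is that $C_0$ does not depend on $M$.

Every plan below begins with the steps of Lemmas 2 and 3. These do not depend on $A$, so they cost nothing. From a regular state we omit Lemma 2 and use classes of size one. The plans are then uniform over any compact set of regular states, since they coincide after reaching $w^*$.

**Lemma 4** *If $L\geq2$, saturation is cheap from every state.*

*Proof:* Work in the merged network, where our node has class $I$. At $x=0$, define the following function of the hidden weights:
$$\Gamma=\frac1{|I|}\sum_J|J|\,h^L_J\,\frac{\partial h^L_J}{\partial b}.$$
Take $V^1=0$, let all entries of $V^2,\dots,V^L$ equal $R$, and choose the biases so that every hidden $u$ vanishes. Then $\Gamma$ is a positive multiple of $R^{L-1}$. Hence $O=\{\|v\|<1,\ \Gamma>M\}$ is nonempty.

Go to the state $w^*$ of Lemma 3 and make the step $(0,A)$ twice. The first step leaves the hidden weights alone, because $\alpha=0$, and gives $\hat a_J=A|J|h^L_J$ and $c=A$. The second adds $A^2\Gamma$ to $b$ and leaves $v$ alone, so (5) holds for large $A$.

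The labels are $A/\mu$ and $A/\mu+A[1+\sum_J|J|(h^L_J)^2]$. By (A3) the latter is less than $3A/\mu$, so $C_0=10/\mu^2$ will do. ∎

With one hidden layer there is no intermediate weight to act as an amplifier. We instead use two nodes together, with inputs at which the output nearly vanishes.

**Lemma 5** *If $L=1$, saturation is cheap from every state in which two logistic nodes have different $\theta$'s. The network may be an extended one.*

*Proof:* By Lemma 2 we may assume that there are at least two classes. Number them so that our node is in class 1, and let $n_j$ be the size of class $j$. We work in the unmerged coordinates.

After reaching $w^*$ we use only inputs $te$, where the unit vector $e$ is parallel to no limiter boundary. Choose $\tau>0$ so that $-e/\tau$ and the ray $\{te:t\geq\tau\}$ lie in $U$. The component of $v_j$ orthogonal to $e$ will not change. We therefore write $\theta_j=(\omega_j,b_j)$, with $\omega_j=v_j\cdot e$, and $u_j(t)=\omega_jt+b_j$.

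*(a) Making the nodes steep.* Put $r_j=\phi'(u_j(\tau))/\phi'(u_j(-1/\tau))$. Apply Lemma 3 to the nonempty open set where all $\|v_j\|<1$ and $r_1>r_2>\cdots$. From $w^*$, make two steps with $t=-1/\tau$ and $\rho=A$. Writing $h_j=\phi(u_j(-1/\tau))$, they give $a_j=2Ah_j$ and add
$$A^2h_j\,\phi'(u_j(-1/\tau))\,(-1/\tau,\,1)$$
to $\theta_j$. This leaves $u_j(\tau)$ unchanged. Make a third step with $t=\tau$ and $\rho=\epsilon A$.

Call $(\bar\alpha,\bar\theta)=\lim_{A\to\infty}(\alpha/A,\theta/A^2)$ the *scaled state*. Now $\bar\theta_j$ is a positive multiple of $(-1/\tau,1)+2\epsilon r_j(\tau,1)$. For small $\epsilon>0$ we have $\bar\omega_j<0$, and the *thresholds*
$$\xi_j=-\frac{\bar b_j}{\bar\omega_j}=\tau\,\frac{1+2\epsilon r_j}{1-2\epsilon r_j\tau^2}$$
satisfy $\xi_1>\xi_2>\cdots>\tau$. The output of class $j$ tends to 1 for $t<\xi_j$ and to 0 for $t>\xi_j$. At such points $\phi'(u_j)$ is exponentially small in $A^2$.

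While the thresholds are distinct, a step with $\rho=\varrho A$ can act on the scaled state in two ways. If $t$ is not a threshold, the step adds $\varrho F$ to $\bar\alpha$ and leaves $\bar\theta$ fixed; here $F$ denotes the limiting value of $(h^1,1)$. Alternatively, for any $q\in(0,1)$ we can choose $t$ to solve $\phi(u_j(t))=q$. Then $t\to\xi_j$, and the step also adds $\varrho\,\bar a_jq(1-q)(\xi_j,1)$ to $\bar\theta_j$. In both cases it adds $(\varrho/\mu+\bar\alpha\cdot F)^2$ to the cost.

Let $\xi_*=\xi_3$, or $\xi_*=\tau$ if there are only two classes. Let $F_0,F_1,F_2$ be the values of $F$ on $(\xi_2,\xi_1)$, $(\xi_1,\infty)$ and $(\xi_*,\xi_2)$ respectively. They are linearly independent and have positive inner products. Put $y_i=\bar\alpha\cdot F_i$. Their Gram matrix is invertible, so three steps of the first kind give $(y_0,y_1,y_2)=(1,-1,-1)$.

Let $C_0-1$ be the cost so far. It does not depend on $M$.

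*(b) Moves of negligible cost.* Consider the open set of scaled states with
$$y_0>0,\qquad y_1,y_2<0,\qquad\bar\omega_1,\bar\omega_2<0,\qquad\xi_*<\xi_2<\xi_1.\tag{6}$$
At threshold $j\in\{1,2\}$, choose $q$ so that $F=(y_0F_j-y_jF_0)/(y_0-y_j)$. Then $\bar\alpha\cdot F=0$ and $q(1-q)=-y_0y_j/(y_0-y_j)^2$. Also $n_1\bar a_1=y_0-y_1$ and $n_2\bar a_2=y_2-y_0$. Taking $\varrho=s(y_0-y_j)$ gives the move
$$\Delta\bar\alpha=s\,(y_0F_j-y_jF_0),\qquad\Delta\bar\theta_j=s\,k_jy_0y_j\,(\xi_j,1),\qquad k_j=(-1)^j/n_j,\tag{7}$$
at cost $O(s^2)$.

Say that one scaled state is *accessible* from another if finite sequences of these moves, made within (6), come arbitrarily close to it at arbitrarily small cost. By continuity this relation is transitive. The moves (7) are Euler steps of two vector fields, and following either field for a fixed time with $n$ moves costs $O(1/n)$. So every point reached by their flows within (6), forward or backward, is accessible.

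*(c) What the flows can do.* The flows preserve $\|\bar\theta_1\|$, $\|\bar\theta_2\|$, $\|\bar\alpha\|$, and the component of $\bar\alpha$ orthogonal to the $F_i$. Fixing these leaves a connected four-dimensional manifold. It is the product of a spherical triangle and the set $\{\xi_*<\xi_2<\xi_1\}$.

Write $F_j=\beta_jF_0+Q_j$ with $Q_j\perp F_0$, so that $\beta_j>0$. Write the projection of $\bar\alpha$ on the span of the $F_i$ as
$$y_0F_0/\|F_0\|^2+p_1Q_1+p_2Q_2.$$
Then $(p_1,p_2,\bar b_1,\bar b_2)$ are coordinates on the manifold. The two fields, divided by $y_0$, are
$$D_j=\partial_{p_j}+k_jy_j\,\partial_{\bar b_j},$$
where $y_j$ depends only on $(p_1,p_2)$. Hence
$$[D_1,D_2]=k_2(\partial_{p_1}y_2)\,\partial_{\bar b_2}-k_1(\partial_{p_2}y_1)\,\partial_{\bar b_1},$$
and further brackets give all partial derivatives of this field in $(p_1,p_2)$.

Put $\ell_j=\bar\alpha\cdot Q_j$, so that $y_j=\beta_jy_0+\ell_j$. Constancy of $\|\bar\alpha\|$ gives $y_0\partial_{p_j}y_0=-\|F_0\|^2\ell_j$. Therefore
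$$y_0\,\partial_{p_2}y_1=(Q_1\cdot Q_2)y_0-\beta_1\|F_0\|^2\ell_2,\qquad y_0\,\partial_{p_1}y_2=(Q_1\cdot Q_2)y_0-\beta_2\|F_0\|^2\ell_1.$$
These are independent linear forms on the span of the $F_i$. No nontrivial combination of them vanishes on an open piece of a sphere. By analyticity, the brackets span the $(\bar b_1,\bar b_2)$ plane at every point.

The Chow–Rashevskii theorem (Montgomery, 2002, Ch. 2) states that if vector fields and their iterated brackets span every tangent space of a connected manifold, then their flows join any two points. Thus any point of our manifold is accessible from any other.

*(d) Enlarging $\bar\theta_1$.* Let $R=\|\bar\theta_1\|$, and let $\xi$ be the present value of $\xi_1$. By (c) we can make $\xi_1$ as large as we like and restore $\bar\alpha$ and $\bar\theta_2$. As $\xi_1\to\infty$, we have $\bar\theta_1\to(0,R)$. One move (7) with $s=O(1/\xi_1)$ then adds $-(R/\xi)(1,1/\xi_1)$ to $\bar\theta_1$. Its cost and its effect on $\bar\alpha$ tend to zero, and $\bar\theta_1\to(-R/\xi,R)$.

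So the original scaled state, with $\bar\theta_1$ multiplied by $(1+\xi^{-2})^{1/2}$, is accessible. Repeat until $R>M+1$. Make $\xi_1$ large once more, so that $\bar b_1>M$, and use a last move to cancel $\bar\omega_1$. This move increases $\bar b_1$. All of this can be done at additional cost less than 1.

At finite $A$, adjust the last $\rho$ by $o(A)$ so that $\omega_1=0$ exactly. Then (5) holds. ∎

**Lemma 6** *There is a constant $\gamma\geq2$ such that the following holds for all large $T$. If $\|W_0\|\le T$, $\|v\|\le2$ and $b\ge\gamma\log T$, then with probability at least $1/2$ the bias stays above $\log T$ for $T$ iterations.*

*Proof:* By (A1) and (A2), with probability at least $1/2$ we have $\|X_n\|\le(2/\lambda)\log T$ and $|Y_n|\le T$ for all $n\le T$. Assume this.

The output layer obeys $\alpha\mapsto(I-\mu FF^T)\alpha+\mu YF$, and the matrix has norm at most 1 by (A3). So $\alpha$ and $\rho$ are $O(T^2)$ up to time $T$. The increment of layer $l$ is at most a constant times $|\rho|(1+\|X\|)\prod_{i>l}\|V^i\|$. By downward induction, all weights are bounded by a power of $T$. Hence each increment of $(v,b)$ is at most $T^qe^{-|v\cdot X+b|}$, where $q$ depends only on $L$.

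Take $\gamma=q+2+6/\lambda$. While $(v,b)$ has moved by at most 1, we have $v\cdot X+b\ge(q+2)\log T-1$, so each increment is at most $3T^{-2}$. The total movement in $T$ iterations is therefore at most $3/T$. ∎

These three lemmas give our basic estimate. Let $b(n)$ be the bias of our node at time $n$.

**Lemma 7** *Let $w$ be a state covered by Lemma 4 or Lemma 5, and let $\varepsilon>0$. There is an $N$ such that, for all large $T$,*
$$\mathbb P_w\big(b(n)>\log T\text{ for all }N\le n\le T\big)\ge T^{-\varepsilon}.\tag{8}$$
*This holds uniformly on compact sets of regular states.*

*Proof:* Take a plan with $M>4c_1C_0\gamma/\varepsilon$, let $N$ be its length, and define $A$ by $MA^2=\gamma\log T+1$.

The first two derivatives of $\eta$ grow polynomially in the weights. Hence, near the training pairs of the plan, $W_N$ and its derivatives with respect to those pairs are bounded by a power of $A$. So there is a fixed $p$ such that, if the first $N$ training pairs are within $A^{-p}$ of those of the plan, then $W_N$ is within distance 1 of its planned value. Lemma 6 then applies from time $N$.

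Near a planned pair with label $y$, the density of $(X,Y)$ is at least a constant times $e^{-2c_1y^2}$. The probability in (8) is thus at least
$$\tfrac12\exp\big(-(2c_1C_0+o(1))A^2-O(\log A)\big)\ge T^{-\varepsilon}.\qquad∎$$

## 5 NONEXISTENCE OF A LIMITING DISTRIBUTION

Given a Borel set $K$ and $R>0$, say that a pair of integers $1\le N\le T$ *serves* $w$ if
$$T\,\mathbb P_w(W_n\notin K\text{ for all }N\le n\le T)>RN.$$

**Lemma 8** *Suppose that, for each $R$, finitely many pairs suffice to serve every $w\in K$. Then for every initial distribution,*
$$\frac1n\sum_{i<n}\mathbb P(W_i\in K)\to0.\tag{9}$$

*Proof:* Let $T^*$ be the largest $T$ among the pairs. Begin a cycle at the first visit to $K$, and choose a pair $(N,T)$ that serves the current state. Begin the next cycle at the first visit at least $N$ iterations later, and so on.

A cycle contains at most $N$ visits. Its length, truncated at $T^*$, has conditional mean at least $RN$. The truncated lengths of the cycles begun before time $n$ sum to at most $n+T^*$. So the expected number of visits before time $n$ is at most $(n+T^*)/R$. ∎

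**Theorem 1** *Let $L\ge2$, and assume (A1)–(A3). Then (9) holds for every bounded Borel set $K$ and every initial distribution. Consequently the process (1) has no stationary distribution, and $\{W_n\}$ is not tight and has no limiting distribution.*

*Proof:* Let $K$ be the closed ball of radius $B$ about 0, and fix $R$. For $w\in K$, apply Lemma 7 with $\varepsilon=1/2$, taking $T$ so large that $\log T>B$ and $T^{1/2}>RN$.

For fixed training data, $W_n$ is continuous in $W_0$. By Fatou's lemma, the probability that $b(n)>B$ for all $N\le n\le T$ is lower semicontinuous in the initial state. So $(N,T)$ serves a neighborhood of $w$. Compactness and Lemma 8 give (9).

A stationary distribution would have to give every ball zero mass, and tightness contradicts (9). ∎

For one hidden layer we want to show that nodes go on saturating after others have done so. The set $K$ is then unbounded, and we need a substitute for compactness. Define
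$$\Psi(w)=\mathbb E\,\eta(w,X)^2+\mathbb E_w\,\eta(W_1,X_2)^2.$$

**Lemma 9** *Let $L=1$ and $\Psi(w^i)\le M$ for $i=1,2,\dots$. There are a subsequence and a state $w^\infty$ of an extended network with the following properties. For each node, either $\theta^i$ converges or $\|\theta^i\|\to\infty$. Nodes of the first kind are the logistic nodes of $w^\infty$. For almost every training sequence and every $n$, their weights after $n$ iterations from $w^i$ converge to their weights after $n$ iterations from $w^\infty$.*

*Proof:* Pass to a subsequence on which each output weight converges in $[-\infty,\infty]$, and each $\theta^i$ either converges or tends to infinity with a limiting direction. In the second case call the node *frozen*; its output tends almost everywhere to a hard limiter $\chi$. For a given node put
$$g^i(x)=|a^i|\,e^{-|u^i(x)|}.$$

*Claim: if $|a^i|\to\infty$, then $g^i\to0$ almost everywhere along a further subsequence.*

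The function $\log g^i$ is the smaller of the two affine functions $\log|a^i|\pm u^i$, whose sum tends to $+\infty$. Along a subsequence, each tends either to an affine function, or to $\pm\infty$ according to the sign of a nonzero affine function. So $g^i$ has an almost everywhere limit $g$. If $g$ is not almost everywhere zero, then either $g=\infty$ on a nonempty open set, or $g\ge\epsilon>0$ on a half-space. We exclude both cases.

Let the step $(x,\rho)$ take $w^i$ to $w'$, and let $x'$ satisfy $k=1+x\cdot x'>0$. Summing over the nodes,
$$\eta(w',x')-\eta(w^i,x')=\sum_ja_j\big[\phi\big(u_j(x')+\rho ka_j\phi'(u_j(x))\big)-\phi(u_j(x'))\big]+\rho\,F(w^i,x)\cdot F(w',x').$$
Every term has the sign of $\rho$, so there is no cancellation.

Since $\phi'(u)\ge e^{-|u|}/4$, the argument of the given node moves by at least $\Delta=|\rho|kg^i(x)/4$. For one sign of $\rho$ it moves in the direction of zero. The identity $\phi(u+\Delta)-\phi(u)=(1-\phi(u))\,\phi(u+\Delta)\,(1-e^{-\Delta})$ then gives
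$$|\eta(w',x')-\eta(w^i,x')|\ge B^i:=\tfrac14(1-e^{-\Delta})\min\big(|a^i|,\ g^i(x')e^\Delta\big).$$
Where $g(x),g(x')>0$ and $\rho\neq0$, we have $B^i\to\frac14g(x')(e^{|\rho|kg(x)/4}-1)$. Put
$$I^i(x)=\mathbb E\Big[\mathbf 1\{k>0\}\int_0^\infty(B^i)^2e^{-2c_1\rho^2/\mu^2}\,d\rho\Big],$$
where the expectation is over $x'$ distributed as $X$.

If $g=\infty$ on an open set, Fatou's lemma gives $I^i(x)\to\infty$ on that set. Suppose instead that $g\ge\epsilon$ on a half-space, and let $x,x'$ lie in it. The integral of the limiting integrand is at least $e^{c_2k^2}$ for large $k$, with $c_2>0$ independent of $x$ and $x'$. Its Gaussian expectation over the half-space is infinite once $x$ has a large enough component along the inner normal. So in both cases $I^i\to\infty$ on a set of some probability $p>0$.

Choose $m_0$ with $M/m_0^2<p/2$, so that $\mathbb P(|\eta(w^i,X)|>m_0)<p/2$. Given an input $x$ with $|\eta(w^i,x)|\le m_0$, the density of $\rho$ is at least $c_3e^{-2c_1\rho^2/\mu^2}$. Therefore
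$$2M\ge\mathbb E_{w^i}[\eta(W_1,X_2)-\eta(w^i,X_2)]^2\ge c_3\,\mathbb E\big[I^i(X)\,\mathbf 1\{|\eta(w^i,X)|\le m_0\}\big]\to\infty.$$
This contradiction proves the claim.

It follows that unfrozen nodes have convergent output weights, and that $g^i\to0$ almost everywhere for every frozen node. For a frozen node and almost every $x$, eventually $|a^i|\,|\phi(u^i(x))-\chi(x)|\le g^i(x)$. Thus, off a fixed null set,
$$\eta(w^i,x)=\Big[c^i+\sum_{\text{frozen}}a^i_j\chi_j(x)\Big]+\sum_{\text{unfrozen}}a^i_j\phi(u^i_j(x))+o(1).$$
The bracket is constant on each of finitely many open cells. By Fatou's lemma and $\Psi\le M$, these constants are bounded. Along a subsequence, the bracket therefore converges to a linear combination of $1$ and the $\chi_j$. This defines $w^\infty$.

Now apply the same training pair to $w^i$ and $w^\infty$. Almost surely the values of $\rho$ converge, and so do the increments of $\alpha$ and of the unfrozen $\theta$'s. A frozen $\theta$ changes by $O(g^i(x))=o(1)$. Its output weight changes by $O(1)$, so $g^i\to0$ still holds. Hence the outputs again converge off the same null set, and the lemma follows by induction on $n$. ∎

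**Theorem 2** *Let $L=1$, with any width, and assume (A1)–(A3). For all nodes $j\ne k$, all $B>0$ and every initial distribution, (9) holds for*
$$K=\{w:\ \|\theta_j\|\le B,\ \|\theta_k\|\le B,\ \|\theta_j-\theta_k\|\ge1/B\}.$$
*In particular, any stationary or limiting distribution is carried by networks whose hidden nodes all compute the same function.*

*Proof:* We first check the hypothesis of Lemma 8 for $K_M=K\cap\{\Psi\le M\}$. If it fails for some $R$, enumerate all pairs and choose $w^i\in K_M$ served by none of the first $i$.

Apply Lemma 9. Nodes $j$ and $k$ are logistic nodes of $w^\infty$ with different $\theta$'s. So (8) holds at $w^\infty$ for node $j$, with $\varepsilon=1/2$ and some $T$ satisfying $\log T>B$ and $T^{1/2}>RN$. By Lemma 9 and Fatou's lemma, $(N,T)$ serves all late terms of the subsequence. This is a contradiction, so (9) holds for $K_M$.

To control $\Psi$ we use the standard inequality for least-mean-squares updates (Cesa-Bianchi, Long, Warmuth, 1996). With $r=Y-\eta$ and $\beta=2-\mu(H_1+1)>0$, one iteration changes $\|\alpha\|^2$ by
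$$2\mu rY-\mu r^2(2-\mu\|F\|^2)\le\mu\,(2Y^2/\beta-\beta r^2/2).$$
Summing shows that, from any fixed initial state, the time averages of $\mathbb Er^2$ are bounded. So are those of $\mathbb E\Psi(W_i)$, say by $C$. Hence
$$\limsup_n\frac1n\sum_{i<n}\mathbb P(W_i\in K)\le C/M.$$
Let $M\to\infty$. Random initial states follow by dominated convergence. The last assertion holds because the interiors of the sets $K$ exhaust $\{\theta_j\neq\theta_k\}$. ∎

A node with large $\|\theta\|$ is close to a hard limiter or a constant. So at a typical late time the hidden layer consists of such nodes and near-copies of at most one sigmoid.

## 6 THE ERROR OF THE TRAINED NETWORK

Large weights need not mean large error, since a function may be approximable by networks whose weights diverge. We show that this is exceptional. Let $f=\eta(w^0,\cdot)$, as in Mukherjee and Fine (1995), and define the excess error
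$$\mathcal D(w)=\mathbb E[\eta(w,X)-\eta(w^0,X)]^2.$$

**Lemma 10** *For almost every $w^0$ there is a $\kappa>0$ such that $\{\mathcal D\le\kappa\}$ is a compact set of regular states.*

*Proof:* For $\mathbf x=(x_1,\dots,x_m)\in U^m$ let $\Phi_{\mathbf x}(w)=(\eta(w,x_i))_{i\le m}$. Let $E_{\mathbf x}\subset\mathbb R^m$ consist of the critical values of $\Phi_{\mathbf x}$ and all finite limits of $\Phi_{\mathbf x}(w^i)$ with $\|w^i\|\to\infty$. We show that $E_{\mathbf x}$ is null.

The critical values are null by Sard's theorem. For the limits, identify weight space with the open unit ball by $w\mapsto w/\sqrt{1+\|w\|^2}$. The graph $S$ of $\Phi_{\mathbf x}$ has dimension $m$ and is definable in the real exponential field, which is o-minimal (Wilkie, 1996). In such a structure $\dim(\bar S\setminus S)<\dim S$, and projections do not raise dimension (van den Dries, 1998, Ch. 4). The limits form a projection of $\bar S\setminus S$, so they are null.

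The Jacobian determinant of $\Phi_{\mathbf x}$ is analytic in $(w,\mathbf x)$, and by Lemma 1 it is not identically zero. So for almost every $\mathbf x$, the map $\Phi_{\mathbf x}$ is a local diffeomorphism off a null set, and $\Phi_{\mathbf x}^{-1}(E_{\mathbf x})$ is null. The condition $\Phi_{\mathbf x}(w)\in E_{\mathbf x}$ is definable in $(w,\mathbf x)$, hence measurable. By Fubini's theorem, almost every $w^0$ satisfies
$$\Phi_{\mathbf x}(w^0)\notin E_{\mathbf x}\quad\text{for almost every }\mathbf x.\tag{10}$$

Suppose that no $\kappa$ works for such a $w^0$. Since $\mathcal D$ is continuous, there are states $w^i$ with $\mathcal D(w^i)\to0$ that tend either to infinity or to a state that is not regular. A state that is not regular is a critical point of every $\Phi_{\mathbf x}$. Along a subsequence, $\eta(w^i,x)\to\eta(w^0,x)$ for almost every $x\in U$. In either case $\Phi_{\mathbf x}(w^0)\in E_{\mathbf x}$ for almost every $\mathbf x$, contrary to (10). ∎

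**Theorem 3** *Assume (A1)–(A3), with any $L\geq1$ and any initial distribution. For every compact set $K$ of regular states and every $\varepsilon>0$, almost surely*
$$\#\{i\le n:W_i\in K\}=O(n^\varepsilon).$$
*If $f=\eta(w^0,\cdot)$, then for almost every $w^0$ there is a $\kappa>0$, independent of $\mu$, of the noise distribution and of $W_0$, such that almost surely*
$$\#\{i\le n:\mathcal D(W_i)\le\kappa\}=O(n^\varepsilon)\quad\text{for every }\varepsilon>0.$$

*Proof:* Let $S_n$ be the number of visits to $K$ up to time $n$. Apply Lemma 7, uniformly on $K$, with exponent $\varepsilon/2$ and $T=n$ large. Consider visits number $1,N+1,2N+1,\dots$. At each of them, the conditional probability that the next one in this list does not occur by time $n$ is at least $n^{-\varepsilon/2}$. Hence
$$\mathbb P(S_n>kN)\le(1-n^{-\varepsilon/2})^k.$$
With $k=\lceil n^\varepsilon\rceil$ this is summable in $n$, and the Borel–Cantelli lemma gives the first assertion. The second follows from Lemma 10. ∎

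## 7 RECONCILING THE EXACT ANALYSIS WITH LINEARIZATION

Linearization predicts a long-run excess error of order $\mu$. By Theorem 3, the true time average is eventually no smaller than $\kappa-o(1)$, for every $\mu$ allowed by (A3). The difference lies in the order of limits. Stochastic approximation (Bucklew, Kurtz, Sethares, 1993) lets $\mu\to0$ over $O(1/\mu)$ iterations, whereas we fix $\mu$ and let $n\to\infty$.

The data sequences of Section 4 are extremely improbable when $\mu$ is small, and we make no claim that they will be seen in a training run of practical length. Nor do our results conflict with the simulations of Mukherjee and Fine (1995), which concern a single weight. Our proofs use unbounded noise and at least two hidden nodes, and Lemma 6 fails under weight decay. Bounded noise and the network with exactly one hidden node are not settled here.

Under (A1)–(A3) we conclude:

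1. With two or more hidden layers, a limiting distribution never exists. With one hidden layer, it can exist only on networks that have collapsed to a single node.

2. For almost every target, the distribution obtained by linearization can describe at most $n^{o(1)}$ of the first $n$ iterates. No reduction of the fixed learning constant changes this.
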